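\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\tO}{\widetilde O}
\newcommand{\q}{\mathsf{qty}}
\newcommand{\free}{\mathsf{free}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\title{Continuous Double Auctions in Parallel:\\ Near-Linear Work and Sublinear Depth for Small Trade Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exchanges run continuous double auctions one instruction at a time, and price-time priority is commonly held to leave no alternative. We give a randomized parallel algorithm that outputs exactly the prescribed trades for every sequence of buy, sell, and delete instructions. If there are $n$ instructions and $V$ units are traded, then with high probability it uses $\tO(n+V)$ work and $\tO(1+V^{2/3})$ depth. Thus, when the average trade size is polylogarithmic, $p\le n^{1/3}$ processors can match the orders of a single product in time $\tO(n/p)$. For arbitrarily large trades, we give a deterministic algorithm with $\tO(n/\varepsilon)$ work and $\tO(1/\varepsilon)$ depth whose output is exact after at most $\varepsilon V$ units are withdrawn from the orders. The main tool is a parallel data structure that revises one side of the market, in batches, without recomputing who traded with whom.
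\end{abstract}

\section{Introduction}

Most electronic exchanges match each incoming order at once against the best orders waiting on the other side. Garg and Sarswat~\cite{GS22} showed that three properties, namely \texttt{positive bid-ask spread}, \texttt{price-time priority}, and \texttt{conservation}, determine all the trades of such a continuous double auction. This lets a regulator check an exchange by recomputing its trades from the logged instructions. It also means that a faster exchange has no freedom in what it outputs.

That output is defined one instruction after another. Whether a bid becomes resident depends on the earlier asks, and whether those asks are resident depends on the bids before them. Builders of exchanges and market simulators regard this dependence as a barrier. Yoon~\cite{Yoon} calls price-time priority ``inherently serial'' and identifies it as a hard limit on the throughput for one product. Frey et al.~\cite{JAX} take the same view, and use a GPU only to run many separate markets. The sequential cost of the auction is known to be $\Theta(n\log n)$ comparisons for $n$ instructions~\cite{GS24}. The question that remains is whether $p$ processors can run one auction nearly $p$ times faster.

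In this work, we show that they can, up to polylogarithmic factors and for every $p\le n^{1/3}$, provided that the average trade has polylogarithmic size. The condition is a natural one: the benchmark in~\cite{Yoon}, for instance, has quantities between $1$ and $100$. We assume nothing about the prices, the deletions, or the order of arrival. For larger trades we obtain an approximation scheme.

\subsection{Overview of the approach}

Suppose we knew how much of each ask becomes resident. The ask side would then be a priority queue with deadlines, which we call a \emph{schedule}. Solving it would tell us how much of each bid becomes resident, and the bid side would in turn tell us about the asks. The auction is the unique fixed point of this loop.

If we start by supposing that no ask becomes resident, then every correction goes in the same direction: asks are added, bids are removed, and no unit is corrected twice. Each correction causes at most one more. While many corrections are pending, we make them together. When few are pending, they may start long chains, and we explore these chains ahead of time from random starting points.

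The main difficulty is the cost of a correction. Adding one ask early in the day can change the counterparty of every later bid. It can also delay another ask just long enough for it to be deleted before it trades. We must find the one order whose fate changes without visiting all those that are merely delayed, and we must do so for many interacting corrections at once. Our data structure does this by moving tokens along a line at each node of a binary tree over time. When orders are added, the line is ordered by priority. When they are removed, it is ordered by time.

\subsection{Results}

Let $n$ be the number of instructions and $V$ the total quantity traded. The notation $\tO$ hides polylogarithmic factors.

\begin{itemize}
\item Exact matching. Our main result, Theorem~\ref{thm:exact}, is a randomized algorithm that always outputs the correct trades. With high probability it uses $\tO(n+V)$ work and $\tO(1+V^{2/3})$ depth. Quantities that are offered but never traded do not enter these bounds.

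\item Approximate matching. Theorem~\ref{thm:approx} gives a deterministic algorithm with $\tO(n/\varepsilon)$ work and $\tO(1/\varepsilon)$ depth for arbitrary quantities. It withdraws at most $\varepsilon V$ units from the orders and outputs the exact trades of what remains.

\item Dynamic schedules. Theorem~\ref{thm:dynamic} is the data structure behind the main result. It handles unit quantities and time windows that are nodes of a binary tree. It supports a sequence of batches of insertions, or one of removals, with polylogarithmic depth per batch and near-linear total work.

\item Matching in batches. Corollary~\ref{cor:engine} applies the main result to a running exchange. With high probability, a batch of $b$ instructions that trades $v$ units takes $\tO(b+v)$ work and $\tO(1+v^{2/3})$ depth.
\end{itemize}

To our knowledge, no exact algorithm with near-linear work and depth $n^{1-\Omega(1)}$ was previously known, even for orders of quantity one.

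\subsection{Related work}

We use the model and the uniqueness theorem of~\cite{GS22}. A verified $O(n\log n)$-time sequential implementation appears in~\cite{GS24}. SPEEDEX~\cite{SPEEDEX} obtains parallelism by clearing each batch at common prices, which produces different trades.

Atallah, Goodrich, and Kosaraju~\cite{AGK} evaluate an offline sequence of Insert, Delete, and ExtractMin operations with near-linear work and polylogarithmic depth. This is the static, one-sided, unit-quantity case of our problem. Lemma~\ref{lem:static} is a version with quantities, which we prove for completeness. Demaine, Iacono, and Langerman~\cite{DIL} introduced priority queues whose past can be edited. Their queues are sequential, and their items have no deadlines. In Section~\ref{sec:line} we use the threshold-splitting idea of~\cite{CMY,QGT}.

{\bf Comparison with greedy matching.} An auction with unit quantities computes a greedy matching in the graph of pairs that could trade. Greedy matching has small depth when the edges come in random order~\cite{BFS}. In the worst case it is as hard as stable marriage and the evaluation of comparator circuits~\cite{MS,CFL}, for which square-root-time parallel algorithms are known~\cite{FMP}. We borrow three ideas from this area and its neighbors. The first is the view of a stable matching as a monotone fixed point~\cite{Fleiner}. The second is to balance many short chains against a few long ones, which we recall from an algorithm for comparator circuits attributed to Soroker (see~\cite{MS}). The third is to hit long paths with random vertices~\cite{UY}. The graph of an auction can have $\Theta(n^2)$ edges, however, so even an algorithm that is linear in the size of the graph would be too expensive. Our algorithms never build it.

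\subsection{Organization of the rest of the paper}

Section~\ref{sec:prelim} contains the definitions, and Section~\ref{sec:two} expresses the auction through two schedules. Section~\ref{sec:approx} gives the approximation scheme. Sections~\ref{sec:line} and~\ref{sec:dynamic} develop the data structure, and Section~\ref{sec:exact} proves the main result. Section~\ref{sec:application} applies it to matching engines and checkers. The static algorithm for schedules is in Appendix~\ref{app:static}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Order books and trade books}

An {\bf order book} is a list of $n$ instructions. Each places a bid, places an ask, or deletes an order by its id. We assume that it is structured in the sense of~\cite{GS22}: timestamps increase, and an id is reused only immediately after an instruction deleting it. An order $\omega$ has a limit price and a positive integer quantity $\q(\omega)$. Its {\bf lifetime} consists of the instructions after its own and before the next deletion of its id, if there is one.

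A bid and an ask are {\bf tradable} if the price of the bid is at least that of the ask. Higher bids and lower asks are more {\bf competitive}, and ties favor the earlier order. The usual sequential algorithm repeatedly trades the largest possible quantity between the incoming order and the most competitive resident order that is tradable with it. Whatever is left of the incoming order becomes resident.

By~\cite[Theorems 2 and 3]{GS22}, this algorithm has the three properties, and on a structured order book every process with these properties trades the same total quantity between each bid and each ask at each step. We call the list of these trades the {\bf trade book}, and their total quantity $V$ the {\bf volume}. Each trade exhausts an order, so there are at most $n$ trades.

Replace each order by consecutive orders of quantity one, called its {\bf units}, with the same price and deletion time. After merging the trades of the units, the sequential algorithm gives the same trade book. Lowering the quantity of an order amounts to deleting its last units. Orders lowered to zero are dropped.

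\begin{proposition}\label{prop:units}
Dropping a unit that does not trade changes no trade. Dropping any unit does not increase the volume, and changes the set of traded units by at most two elements.
\end{proposition}

\begin{proof}
Join a bid unit and an ask unit if they are tradable and one arrives in the lifetime of the other. Sort the edges by the arrival of the later endpoint, and then by decreasing competitiveness of the earlier endpoint. The trades are the greedy matching for this order.

Consider the symmetric difference of the greedy matchings with and without a unit $v$. Suppose a component avoids $v$. Its earliest edge is refused in one run because of an earlier adjacent edge, and that edge lies in the same component, a contradiction. So the symmetric difference is empty or is one alternating path, starting with the original matching edge at $v$.
\end{proof}

\subsection{Parallel computation}

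We use a CRCW PRAM on which prices, quantities, and sums of quantities can be added and compared at unit cost. {\bf Work} is the total number of operations, and {\bf depth} is the number of parallel steps. An algorithm with work $W$ and depth $D$ runs in time $\tO(W/p+D)$ on $p$ processors. The hidden factors are powers of $\log n$ up to Section~\ref{sec:approx}, and powers of $\log(n+V)$ afterwards.

We freely use sorting, prefix sums, pointer jumping, and batch updates of balanced search trees, all with near-linear work and polylogarithmic depth~\cite{JaJa}. We also use two-dimensional range trees. On $M$ fixed points, a range tree provides \emph{canonical sets} such that each point lies in $O(\log^2M)$ of them, and the points of any axis-parallel rectangle form a disjoint union of $O(\log^2M)$ of them. Storing a count with each canonical set lets us count, in any rectangle, the points of a subset that changes in batches.

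Call a function {\bf simple} if it is continuous and has $O(1)$ linear pieces, each of slope $0$ or $1$. We write $z^+=\max(z,0)$.

\begin{proposition}\label{prop:scan}
Given $y_0$ and simple functions $h_1,\dots,h_k$, all the values $y_i=h_i(y_{i-1})$ can be computed with $\tO(k)$ work and $\tO(1)$ depth.
\end{proposition}

\begin{proof}
The composition of two nondecreasing functions with $i$ and $j$ pieces has at most $i+j$ pieces, which can be found by parallel binary searches. Compose the functions along a balanced tree. Each $y_i$ then needs $O(\log k)$ evaluations.
\end{proof}

\subsection{Schedules}

A {\bf schedule} has a sequence of {\bf slots}, each with an integer capacity, and a set of {\bf items}. Each item has a distinct key, an integer quantity, and a {\bf window}, which is an interval of slots. We define the allocation recursively. An item $x$ receives from a slot $t$ in its window the smaller of two amounts: what remains of $x$ after the earlier slots, and what remains of $t$ after the smaller keys. The total that $x$ receives is {\bf accepted}, and the rest of its quantity is {\bf rejected}.

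The recursion can be evaluated in two ways, and we use both.
\begin{itemize}
\item \emph{By key.} In increasing order of key, each item takes the earliest free capacity in its window.
\item \emph{By time.} From first to last, each slot serves the items waiting for it in increasing order of key.
\end{itemize}
We take the keys to be $1,2,\dots$ and identify an item with its key. {\bf Level} $p$ is the stage of the evaluation by key at which exactly the items smaller than $p$ have been processed.

\begin{proposition}\label{prop:mono}
Suppose all quantities and capacities are one. Inserting an item keeps every occupied slot occupied at every level, keeps every rejected item rejected, and adds at most one rejected item. For general quantities and capacities, raising the quantities of some items lowers no rejected quantity.
\end{proposition}

\begin{proof}
Compare the two evaluations by key. The new item is either rejected or occupies one extra slot. While there is an extra slot, only an item that used to take this slot behaves differently. That item either takes a later slot, which becomes the extra slot, or is rejected. After a new rejection the two evaluations agree. For the last claim, split the items and slots into units.
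\end{proof}

\begin{lemma}\label{lem:static}
For a schedule with $O(n)$ items and slots, all nonzero allocations can be computed deterministically with $\tO(n)$ work and $\tO(1)$ depth.
\end{lemma}

The proof is in Appendix~\ref{app:static}.

\section{Two schedules determine the trades}\label{sec:two}

Let $r$ assign an integer $0\le r_a\le\q(a)$ to each ask $a$. The {\bf ask schedule} $\cA(r)$ is built as follows.
\begin{enumerate}
\item Its slots are the bids, in order of arrival. Slot $b$ has capacity $\q(b)$.
\item Each ask $a$ is an item of quantity $r_a$. Its window consists of the bids arriving in its lifetime. More competitive asks have smaller keys.
\item Each bid $b$ has a {\bf guard}, an item of quantity $\q(b)$ whose window is the slot $b$ alone. Its key is larger than the keys of the asks tradable with $b$, and smaller than those of the other asks.
\end{enumerate}
Let $f(r)_b$ be the accepted quantity of the guard of $b$. Exchanging the roles of bids and asks, a vector $s$ on the bids gives the {\bf bid schedule} $\cB(s)$ and a vector $g(s)$ on the asks. By Proposition~\ref{prop:mono}, both $f$ and $g$ are nonincreasing.

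Let $r^*$ and $s^*$ list the quantities with which the asks and bids become resident in the auction.

\begin{lemma}[Fixed point]\label{lem:fixed}
The only solution of $s=f(r)$, $r=g(s)$ is $(r^*,s^*)$. The trade book consists of the allocations to items other than guards in $\cA(r^*)$ and $\cB(s^*)$.
\end{lemma}

\begin{proof}
Evaluate both schedules by time. We show by induction on $t$ that if $(r,s)$ agrees with $(r^*,s^*)$ on the orders before instruction $t$, then the allocations are the true trades up to and including instruction $t$.

Say instruction $t$ places a bid $b$. The items waiting for slot $b$ are its guard and the resident asks, with their true remaining quantities. The slot serves the tradable asks in order of competitiveness, and the guard takes all remaining capacity. These are the trades of the sequential algorithm, and $f(r)_b=s^*_b$. An ask is symmetric, and a deletion only ends a window.

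So $(r^*,s^*)$ is a solution, and no other solution can have a first order on which it differs from $(r^*,s^*)$.
\end{proof}

\begin{lemma}\label{lem:volume}
In every $\cA(r)$ and every $\cB(s)$, the items other than guards receive at most $2V$ in total.
\end{lemma}

\begin{proof}
Each such allocation joins two tradable orders, one of which arrives in the lifetime of the other. In the auction at least one of the two is fully traded, since otherwise both would be resident together, violating \texttt{positive bid-ask spread}. Charge the allocation to that order. No order is charged more than its quantity, and the fully traded orders have total quantity at most $2V$.
\end{proof}

\section{Approximate matching}\label{sec:approx}

Iterating the two schedules a few times already gives an approximation scheme.

\begin{theorem}[Approximate matching]\label{thm:approx}
For every $0<\varepsilon\le1$, there is a deterministic algorithm with $\tO(n/\varepsilon)$ work and $\tO(1/\varepsilon)$ depth that lowers the quantities in a structured order book by at most $\varepsilon V$ in total and outputs the trade book of the result. Summed over all orders, the absolute error in the traded quantity of an order is at most $2\varepsilon V$.
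\end{theorem}

\begin{proof}
Put $r^0=0$, $s^j=f(r^j)$, and $r^{j+1}=g(s^j)$. Each step is an application of Lemma~\ref{lem:static}. Since $g\circ f$ is nondecreasing, $r^0\le r^1\le\cdots\le r^*$. Every slot of $\cB(s^0)$ is fully used, so Lemma~\ref{lem:volume} gives
\begin{equation}\label{eq:first}
\sum_a\bigl(\q(a)-r^1_a\bigr)\le2V.
\end{equation}
Choose $j\in\{1,\dots,\lceil2/\varepsilon\rceil\}$ minimizing $\sum_a(r^{j+1}_a-r^j_a)$. By~\eqref{eq:first}, this sum is at most $\varepsilon V$.

Lower each $\q(a)$ by $r^{j+1}_a-r^j_a$. In $\cB(s^j)$, the guard of $a$ had received $r^{j+1}_a$. It now receives $r^j_a$, and the allocations to the bids are unchanged. The schedule $\cA(r^j)$ is unaffected. So $(r^j,s^j)$ is the fixed point of the new order book, and Lemma~\ref{lem:fixed} gives its trade book. The error bound follows from Proposition~\ref{prop:units}.
\end{proof}

The first step of this iteration also lets us discard most units that never trade.

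\begin{lemma}[Trimming]\label{lem:trim}
With $\tO(n)$ work and $\tO(1)$ depth, the quantities can be lowered to a total of at most $8V$ without changing the trade book.
\end{lemma}

\begin{proof}
Let $u_a$ be the rejected quantity of the ask $a$ in $\cA(r^1)$. The quantity of $a$ that never trades is its rejected quantity in $\cA(r^*)$, which is at least $u_a$ because $r^1\le r^*$. Lower $\q(a)$ by $u_a$. By~\eqref{eq:first} and Lemma~\ref{lem:volume}, the remaining ask quantity is
\[
\sum_a\bigl(\q(a)-r^1_a\bigr)+\sum_a\bigl(r^1_a-u_a\bigr)\le4V.
\]
Lower the bids by the symmetric computation on the original order book. Only untraded units are dropped, so Proposition~\ref{prop:units} applies.
\end{proof}

\section{Tokens on a line}\label{sec:line}

We now build the component that will sit at each node of our data structure. A {\bf token line} has $M$ fixed points, each with a {\bf position} and a {\bf height}. The positions are distinct. A point is either inactive, or active with a nonnegative integer {\bf slack}. The following operations are issued in batches.
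\begin{itemize}
\item \emph{Activate} a point with a given slack, or \emph{deactivate} it.
\item \emph{Charge} an axis-parallel rectangle, lowering by one the slack of each active point in it. The caller guarantees that no slack becomes negative.
\item \emph{Release} tokens in given gaps between positions. The tokens move toward larger positions. Suppose $c$ of them reach an active point. If $c$ exceeds its slack, the point {\bf absorbs} one token, is deactivated, and is reported. Otherwise its slack drops by $c$. All tokens that are not absorbed move on.
\end{itemize}
A \emph{probe} changes nothing, and returns the first active point of slack zero after a given gap.

\begin{lemma}\label{lem:line}
If slacks and batch sizes are polynomially bounded, a token line can be maintained with $\tO(1)$ depth per batch. The total work is $\tO(M+J)$, where $J$ is the number of activations, rectangles, and tokens. A probe takes $\tO(1)$ work.
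\end{lemma}

\begin{proof}
{\bf Charges.} Keep a counter for each canonical set of a range tree. A rectangle, with any multiplicity, is charged by adding to the counters of its canonical sets. Each point has at most $L=\tO(1)$ counters, and its exact slack can be computed from their growth since its activation.

To \emph{inspect} a point, compute its slack and set its \emph{label} to the largest power of two not exceeding the slack, or to $0$ if the slack is zero. A point is inspected on activation. A point with label $\lambda\ge1$ is inspected again whenever one of its counters reaches or passes a new multiple of $\lceil\lambda/(4L)\rceil$. To find these points, each canonical set keeps its active points grouped by label.

At the end of a batch, each counter of such a point has grown by less than $\lambda/(4L)$ since the last inspection. Hence its slack lies in $[3\lambda/4,\,2\lambda)$. Its label changes at the first inspection after its counters have grown by $\lambda$ in total, if not earlier. So it is inspected $O(L)$ times with each label, and $\tO(1)$ times per activation.

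For each $\lambda$, we also keep the active points of label at most $\lambda$ in a search tree by position, with subtree sizes. A point has slack zero exactly when it has label zero, so these trees answer probes.

{\bf One group of tokens.} Suppose $c\ge1$ tokens must cross an interval of positions. Call a point \emph{close} if its label is at most $2c$. Every other point has slack above $c$ and cannot absorb. A point of slack $s$ changes a token count $y$ to $\max(\min(y,s),y-1)$, which is a simple function.

For $i=1,2,4,\dots$, list the first $i$ close points of the interval and simulate them using Proposition~\ref{prop:scan}. Stop when the count falls to at most $c/2$, or when all close points have been listed. Advance the tokens to just after the point where the count first falls to at most $c/2$, or to the end of the interval if there is no such point. To do so, deactivate the absorbing points and charge each stretch between them with the number of tokens crossing it. Repeat with the remaining tokens. There are $O(1+\log c)$ repetitions, each of depth $\tO(1)$.

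The work of a repetition is $\tO(1+\ell)$, where $\ell$ is the number of close points actually passed. Each of these either absorbs, or loses more than $c/2$ from a slack below $4c$. A point can lose an eighth of its slack only $\tO(1)$ times per activation, which pays for $\ell$.

{\bf Many groups.} Number the gaps $1,2,\dots$, padding to a power of two. In stage $j=0,1,\dots$, the tokens at each odd multiple $i$ of $2^j$ move together to gap $i+2^j$. The intervals crossed in one stage are disjoint, so we process them in lockstep. Each token takes part in $O(\log M)$ stages.

The tokens may now reach a point in several groups. The point still absorbs one exactly when their total exceeds its slack, and passes on the rest. By induction on the position, the outcome is the specified one.
\end{proof}

\section{Dynamic schedules}\label{sec:dynamic}

A schedule is {\bf dyadic} if it meets the following conditions. All quantities and capacities are one. The slots are the leaves of a complete binary tree. Every window is a node of the tree, identified with the leaves below it. Finally, every slot has a guard, that is, an item whose window is this slot alone.

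The guards ensure that all slots end up occupied. So, by Proposition~\ref{prop:mono}, inserting $k$ items adds exactly $k$ elements to the set of rejected items, and removing $k$ items other than guards takes exactly $k$ elements out of it.

\begin{theorem}[Dynamic schedules]\label{thm:dynamic}
Fix $M$ possible items of a dyadic schedule, and an initial subset containing the guards. Suppose nonempty batches of other items arrive online, and either all batches insert or all batches remove. Then the change to the rejected set can be reported after each batch, with $\tO(M)$ work in total. The initialization and each batch have depth $\tO(1)$.

Between batches, a read-only query with $\tO(1)$ work finds the item that would enter (respectively, leave) the rejected set if one given item were inserted (respectively, removed).
\end{theorem}

The rest of this section proves the theorem. We write $\first(\cdot)$ and $\last(\cdot)$ for the first and last slots of a node, or of the window of an item.

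\subsection{Local schedules}

For a node $\gamma$, let $\Sigma_\gamma$ be the schedule of the present items whose windows lie in $\gamma$. The {\bf base} of $\gamma$ consists of the schedules of its two children side by side. For a leaf, the base has no items. A {\bf candidate} of $\gamma$ is a present item that has window $\gamma$ or is accepted in the base.

\begin{lemma}\label{lem:local}
At every level, the occupied slots of $\Sigma_\gamma$ are those of the base together with an initial segment of $\gamma$. Only candidates are accepted in $\Sigma_\gamma$. A candidate $x$ is rejected exactly when all slots of $\gamma$ up to $\last(x)$ are occupied at level $x$.
\end{lemma}

\begin{proof}
We use induction on the level. Let $F$ be the first free slot of $\Sigma_\gamma$ at level $x$, or $\last(\gamma)+1$ if there is none. If $x$ is rejected in the base, its window is full in $\Sigma_\gamma$ too. If $x$ takes a slot $t\ge F$ in the base, it takes the same slot in $\Sigma_\gamma$. Otherwise $x$ has window $\gamma$, or takes a slot before $F$ in the base. Then it takes $F$ if $F\le\last(x)$, and is rejected if not. Each case preserves the form of the occupied set.
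\end{proof}

Let $\free_\gamma(t,p)$ be the number of slots up to $t$ that are free in $\Sigma_\gamma$ at level $p$. For each $\gamma$ we store which items are present and which are accepted, in range trees. We do not store the slots that they take.

This suffices to compute $\free_\gamma(t,p)$ with $\tO(1)$ work. For a node $\delta\subseteq\gamma$, let $o(\delta)$ be its number of occupied slots at level $p$. Let $a(\delta)$ count the items smaller than $p$ that are accepted in $\Sigma_\gamma$ and have windows in $\delta$. This is a rectangle count if windows are numbered in preorder. We have $o(\gamma)=a(\gamma)$, and for the left and right children $\delta_1,\delta_2$ of $\delta$,
\[
o(\delta_1)=\min\bigl(|\delta_1|,\;o(\delta)-a(\delta_2)\bigr),\qquad o(\delta_2)=o(\delta)-o(\delta_1).
\]
Indeed, $o(\delta_2)>a(\delta_2)$ only if an item whose window contains $\delta$ has taken a slot in $\delta_2$, and then $\delta_1$ is full. Descending to $t$ gives $\free_\gamma(t,p)$. A binary search then gives the slot of any accepted item.

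We process a batch from the leaves upward, visiting only the nodes that contain the window of an item in the batch. Nodes of the same height are processed in parallel. \emph{Old} and \emph{new} refer to the states before and after the batch. The range trees of a node are updated last, so its old schedule can be queried throughout.

\subsection{Insertions}

The token line of $\gamma$ has a point for each possible item $x$ with window in $\gamma$, at position $x$ and height $\last(x)$. We maintain that the active points are the items accepted in $\Sigma_\gamma$, and that $x$ has slack $\free_\gamma(\last(x),x)-1$. We initialize with the guards alone, all accepted, and insert any other initial items as one batch.

An item is {\bf lost} in $\gamma$ if it is in the new rejected set of $\Sigma_\gamma$ but not in the old one. Besides its lost items, $\gamma$ gives its parent a short description of where it has fewer free slots. This consists of a {\bf trace} for each inserted item $x$ with window in $\gamma$. The trace ends at a lost item $d(x)\ge x$, where $d$ is a bijection onto the lost items. It is {\bf alive} at the levels $x<p\le d(x)$. At each such level it has an {\bf origin}, which is a slot of $\gamma$. The origin is a nonincreasing function of $p$, whose number of constant pieces is at most the height of $\gamma$ plus one. We require the following.
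\begin{quote}
(T) For all $t\in\gamma$ and all $p$, the decrease of $\free_\gamma(t,p)$ is at most the number of traces alive at $p$ with origin at most $t$. Equality holds if $t$ is the last slot of a node that has a free slot at level $p$ in the new $\Sigma_\gamma$.
\end{quote}
Equality also holds at $t=\last(\gamma)$. There both sides are the number of inserted items below $p$ minus the number of lost items below $p$. It follows that the traces of the two children together satisfy (T) for the base of $\gamma$, again with equality at $\last(\gamma)$.

Let $F(p)$ be the first free slot of the old $\Sigma_\gamma$ at level $p$, or $\last(\gamma)+1$ if there is none. A trace of a child is {\bf ahead} at $p$ if it is alive and its origin exceeds $F(p)$. Origins are nonincreasing and $F$ is nondecreasing. So the trace of $x$ is ahead exactly at the levels $x<p\le e(x)$, for some $e(x)\ge x$ that we find by binary search. If the inserted item $x$ has window $\gamma$, put $e(x)=x$. Define
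\begin{align*}
\varphi(t,p)&=\text{the old value of }\free_\gamma(t,p),\\
K(t,p)&=\#\{\text{traces ahead at $p$ with origin at most $t$}\},\\
c(p)&=\#\{x: e(x)<p\}-\#\{\text{items smaller than $p$ that are lost in }\gamma\}.
\end{align*}

\begin{lemma}\label{lem:insert}
For every level $p$ we have $c(p)\ge0$. For $t\ge F(p)$, the new value of $\free_\gamma(t,p)$ is at least $(\varphi-K-c)^+$. If moreover $t$ is $\last(\gamma)$, or the last slot of a node that has a free slot at level $p$ in the new base, then the new value equals $(\varphi-K-c)^+$, and $K\le\varphi-1$.
\end{lemma}

\begin{proof}
Fix $p$ and write $F=F(p)$. Let $G(t)$ and $G'(t)$ count the free slots up to $t$ in the old and new base. Let $y$ and $y'$ count the slots that are free in the base but occupied in $\Sigma_\gamma$, before and after the batch. By Lemma~\ref{lem:local}, the old and new values of $\free_\gamma(t,p)$ are $(G(t)-y)^+$ and $(G'(t)-y')^+$.

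Let $j$ be the number of the children's traces that are alive but not ahead. The total decrease of free slots in $\Sigma_\gamma$ is $j+y'-y$ plus the number of traces that are ahead. It is also the number of inserted items below $p$ minus the number of lost items below $p$. Comparing the two gives
\[
c(p)=j+y'-y.
\]
All slots before $F$ are occupied in both the old and the new $\Sigma_\gamma$. So $y=G(F-1)$ and $y'\ge G'(F-1)$. By (T) for the base, $y-y'\le G(F-1)-G'(F-1)\le j$. Hence $c(p)\ge0$.

Now let $t\ge F$. Then $\varphi=G(t)-y=G(t)-G(F)+1$. By (T), $G(t)-G'(t)\le j+K$, which rearranges to $G'(t)-y'\ge\varphi-K-c$. Under the additional assumption on $t$ these are equalities. In that case, using $G(F)-G'(F)\le j$,
\[
K=G(t)-G'(t)-j\le G(t)-G(F)-\bigl(G'(t)-G'(F)\bigr)\le\varphi-1.\qedhere
\]
\end{proof}

Some lost items can be recognized at once. A {\bf known loss} is an item that is lost in a child and was not rejected in the old $\Sigma_\gamma$, or an inserted item $x$ with $\varphi(\last(x),x)=0$. By Lemma~\ref{lem:local} and Proposition~\ref{prop:mono}, known losses are lost in $\gamma$. We update $\gamma$ as follows.
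\begin{enumerate}
\item Deactivate the known losses. Activate each other inserted item $x$ with slack $\varphi(\last(x),x)-1$.
\item For each constant piece of each trace, charge the points whose positions are levels of this piece at which the trace is ahead, and whose heights are at least its origin.
\item Activate the known losses with slack zero. For each inserted $x$, release a token just before position $e(x)$ if $e(x)$ is a known loss, and just after it otherwise.
\end{enumerate}

After step 1, each active $z$ is a new candidate with $\varphi(\last(z),z)\ge1$. So the last part of Lemma~\ref{lem:insert} applies at $(t,p)=(\last(z),z)$. In particular, step 2 leaves $z$ with slack $\varphi-K-1\ge0$.

We claim that the points absorbing in step 3 are exactly the lost items. Every lost item was inserted or was accepted before, so it is active in step 3. Suppose the claim holds below an active $z$.

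\noindent{\bf Case: $z$ is a known loss.} The number of tokens reaching $z$ is $c(z+1)+1\ge1$, so $z$ absorbs.

\noindent{\bf Case: $z$ is not a known loss.} Exactly $c(z)$ tokens reach $z$. So $z$ absorbs exactly when $\varphi-K-c\le0$. By Lemmas~\ref{lem:insert} and~\ref{lem:local}, this holds exactly when $z$ is lost. Otherwise its slack becomes $\varphi-K-c-1$, the correct new value.

This proves the claim and restores the invariant of the token line.

It remains to form the traces of $\gamma$. Sort the inserted items by $e(x)$, sort the lost items, and pair them in order to define $d(x)$. Since $c\ge0$, we have $e(x)\le d(x)$. The trace of $x$ keeps its origins on $x<p\le e(x)$, and has origin $\first(\gamma)$ on $e(x)<p\le d(x)$. The number of these traces alive at $p$ with origin at most $t$ is $K(t,p)+c(p)$. For $t<F(p)$ there is no free slot up to $t$ before or after the batch, so (T) is trivial. For $t\ge F(p)$ it follows from Lemma~\ref{lem:insert}, since a slot that is free in the new $\Sigma_\gamma$ is free in the new base.

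To answer a query for $x$, compute its one trace at each ancestor of its window, without changing anything. If a node has a known loss, that is its only lost item. Otherwise steps 1 and 2 would affect only positions up to $e(x)$, so a probe just after $e(x)$ finds the lost item.

\subsection{Removals}

Here we evaluate $\Sigma_\gamma$ by time. We order the events at each slot $t$ as follows. First, the items with $\first(x)=t$ begin to wait. Next, one item is served. Last, the items with $\last(x)=t$ reach their {\bf expiry}, in increasing order of key, and stop waiting if they have not been served. Let $w(z)$ be the number of items smaller than $z$ that are waiting at the expiry of $z$. It equals
\[
\#\{\text{present }x<z:\first(x)\le\last(z)\}-\#\{\text{rejected }x<z:\last(x)\le\last(z)\}
\]
minus the number of slots up to $\last(z)$ that are occupied at level $z$. So it can be computed with $\tO(1)$ work.

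In the token line of $\gamma$, the position of $z$ is now its expiry, and its height is its key. We maintain that the active points are the \emph{rejected} candidates, and that $z$ has slack $w(z)$. To initialize, compute all the $\Sigma_\gamma$ by one batch of insertions and activate these points.

An item is {\bf revived} in $\gamma$ if it is rejected in the old $\Sigma_\gamma$ and accepted in the new one. We update $\gamma$ as follows, taking all values from the old schedule.
\begin{enumerate}
\item Deactivate the removed items. Activate each item $z$ revived in a child with slack $w(z)$.
\item For each removed $x$, charge the points of height above $x$ at whose positions $x$ was waiting.
\item For each removed $x$ that was accepted, release a token at the moment it was served.
\end{enumerate}
After step 1, the active points are exactly the new candidates that were rejected in the old $\Sigma_\gamma$. These include all revived items. Step 2 leaves such a point $z$ with slack $u(z)\ge0$, the number of \emph{remaining} items smaller than $z$ that were waiting at its expiry in the old schedule.

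At a given moment, call an item {\bf early} if it has been served in the new schedule but is still waiting in the old one. By Proposition~\ref{prop:mono}, a remaining item is served no later in the new schedule than in the old. Both schedules serve an item in every slot. Hence at each moment
\begin{equation}\label{eq:early}
\begin{split}
\#\{\text{early items}\}={}&\#\{\text{removed items served so far in the old schedule}\}\\
&-\#\{\text{revived items whose expiry has passed}\}.
\end{split}
\end{equation}
We claim that the points absorbing in step 3 are exactly the revived items. Suppose this holds before an active $z$. By~\eqref{eq:early}, the number $c$ of tokens reaching $z$ is the number of early items just before its expiry.

\noindent{\bf Case: $z$ is not revived.} By Lemma~\ref{lem:local}, every slot up to $\last(z)$ serves an item smaller than $z$ in the new schedule. So all early items are smaller than $z$, and the new value of $w(z)$ is $u(z)-c\ge0$. Thus $z$ does not absorb, and it ends with the correct slack.

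\noindent{\bf Case: $z$ is revived.} Then $z$ itself is early. Each of the $u(z)$ items has a window that contains $\last(z)$ and ends later. Since windows are tree nodes, that window contains the window of $z$. As the item is smaller than $z$, it is served before $z$ in the new schedule, so it is early too. Hence $c\ge u(z)+1$, and $z$ absorbs.

This proves the claim and restores the invariant. The items leaving the rejected set are the revived items and the removed items that were rejected.

To answer a query for $x$, again go up from its window. If $x$ is rejected in $\Sigma_\gamma$, nothing is revived in $\gamma$. Otherwise step 2 would affect only positions before the service of $x$. The revived item is then the first point after that moment with slack zero. We find it by comparing the result of a probe with the item revived in the child, if there is one.

\medskip
In both subsections, each item of a batch causes $\tO(1)$ queries, activations, rectangles, and tokens at each of $O(\log M)$ nodes. No item is in two batches, and the token lines have $O(M\log M)$ points altogether. Lemma~\ref{lem:line} now completes the proof of Theorem~\ref{thm:dynamic}.\qed

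\section{Exact matching}\label{sec:exact}

We can now prove the main result.

\begin{theorem}[Exact matching]\label{thm:exact}
There is a randomized parallel algorithm that, given a structured order book with $n$ instructions and volume $V$, always outputs its trade book. For any fixed $\kappa$, with probability at least $1-(n+V)^{-\kappa}$ it uses $\tO(n+V)$ work and $\tO(1+V^{2/3})$ depth.
\end{theorem}

In particular, if the average trade has polylogarithmic size, then $V=\tO(n)$, and $p\le n^{1/3}$ processors need time $\tO(n/p)$.

\begin{proof}
Apply Lemma~\ref{lem:trim} and split the orders into units. This leaves $N$ unit orders, where $2V\le N\le8V$. If $N=0$ we are done. Otherwise it suffices to find their fixed point $(r^*,s^*)$. Lemmas~\ref{lem:static} and~\ref{lem:fixed} then give the trades, which we merge by sorting.

{\bf A monotone system.} Pad the slots of each schedule to a power of two, giving each extra slot a guard. Partition the window of each order into $O(\log N)$ tree nodes. Replace the order by one {\bf piece} for each of these nodes, with consecutive keys from left to right. Suppose that each piece after the first is present exactly when the previous piece is present and rejected. Then the pieces together take the earliest free slot of the original window, just as the order did. Both schedules are now dyadic.

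Let $U$ be the set of all pieces, so $|U|=\tO(N)$. A subset $S\subseteq U$ describes a state in which the ask pieces in $S$ and the bid pieces \emph{outside} $S$ are present. Let $\Psi(S)$ consist of the rejected items of the ask schedule, and the absent or accepted items of the bid schedule. By Proposition~\ref{prop:mono}, adding a piece to $S$ adds exactly one element to $\Psi(S)$ and removes none.

Let $\sigma$ send the guard of an order to the first piece of that order, and send each piece to the next piece of the same order. It is undefined where there is no such piece, and it is injective. The equation
\begin{equation}\label{eq:system}
S=\sigma(\Psi(S))
\end{equation}
says two things. Later pieces are present according to the rule above, and the first piece of an order is present exactly when its guard is accepted. So, by Lemma~\ref{lem:fixed}, the accepted guards in any solution of~\eqref{eq:system} give $(r^*,s^*)$.

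We start with $S=\emptyset$ and only add pieces, maintaining $S\subseteq\sigma(\Psi(S))$. Call the elements of $\sigma(\Psi(S))\setminus S$ {\bf pending}. The ask schedule receives only insertions, and the bid schedule only removals. By Theorem~\ref{thm:dynamic}, all additions together take $\tO(N)$ work, and each batch has depth $\tO(1)$.

{\bf First phase.} Let $h=\lceil N^{1/3}\rceil$. While more than $h$ pieces are pending, add all of them to $S$. This preserves the invariant, since $\Psi$ is monotone. It takes at most $|U|/h$ batches.

{\bf Chains.} For $v\notin S$, let $x$ be the one element of $\Psi(S\cup\{v\})\setminus\Psi(S)$, and put $\nxt_S(v)=\sigma(x)$ if this is defined. It can be computed by one query of Theorem~\ref{thm:dynamic}. Since $\sigma$ is injective, $\nxt_S(v)\notin\sigma(\Psi(S))$, so it is neither pending nor in $S$. The evaluation by time shows that the window of $x$ cannot end before that of $v$ starts. The window of $\sigma(x)$ starts at a later instruction than the one where the window of $x$ ends. Thus $\nxt_S$ has no cycles.

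Let $v_0$ be pending. Follow $v_{i+1}=\nxt_S(v_i)$ until it is undefined, obtaining the {\bf chain} $v_0,\dots,v_\ell$. Let $x_i$ be the element that $v_i$ alone adds to $\Psi(S)$. These elements are distinct, since $\sigma(x_i)=v_{i+1}$ for $i<\ell$ and $\sigma(x_\ell)$ is undefined. Put $S'=S\cup\{v_0,\dots,v_\ell\}$. By monotonicity, $\Psi(S')$ contains every $x_i$, and by counting,
\[
\Psi(S')=\Psi(S)\cup\{x_0,\dots,x_\ell\}.
\]
This has two consequences.
\begin{enumerate}
\item[(a)] $S'$ satisfies the invariant, and its pending pieces are those of $S$ other than $v_0$.
\item[(b)] If $\nxt_S(v)=v'$ and $v,v'\notin S'$, then $\nxt_{S'}(v)=v'$. Indeed, $\sigma^{-1}(v')$ is none of the $x_i$, so it is outside $\Psi(S')$. But it lies in $\Psi(S\cup\{v\})\subseteq\Psi(S'\cup\{v\})$.
\end{enumerate}

{\bf Second phase.} Take the at most $h$ pending pieces in a fixed order. For each, find its current chain and add the chain to $S$ as one batch. By (a), we end with a solution of~\eqref{eq:system}. It remains to find the chains quickly.

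At the start of this phase, make every pending piece a {\bf hub}. Make each other piece outside $S$ a hub independently with probability $\min(1,C\log(n+N)/h)$, where $C$ is a large constant depending on $\kappa$. With high probability there are $H=\tO(N/h+h)$ hubs. Each hub owns a list, initially containing only itself. The lists are disjoint, avoid $S$, and have consecutive entries linked by $\nxt_S$. For each pending piece $v_0$ in turn, we do the following.
\begin{enumerate}
\item Extend all nonempty lists in parallel rounds. In a round, a list queries $\nxt_S$ at its last entry, and appends the answer if it is defined and is in no list. If several lists want the same piece, one gets it. A list that appends nothing stops, and records where the answer lies, if anywhere.
\item The chain of $v_0$ is now a concatenation of suffixes of lists. Find these lists by pointer jumping along the recorded links. Remove the suffixes and add their pieces to $S$.
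\end{enumerate}
By (b), the links inside the remaining prefixes stay valid. A hub outside $S$ stays at the head of its own list.

A piece leaves a list only by joining $S$, so it is appended at most once in the whole phase. Each iteration makes at most $H$ queries that append nothing. Its pointer jumping takes $\tO(H)$ work and $\tO(1)$ depth. The total work is therefore $\tO(N+hH)=\tO(N)$.

The sequence of sets $S$ does not depend on the random choices. Over this sequence there are at most $h|U|$ paths of $\nxt_S$ with $h$ pieces. By a union bound, with high probability each contains a hub. No list ever appends a hub, so step 1 then lasts at most $h$ rounds. The total depth of both phases is $\tO(N/h+h^2)=\tO(N^{2/3})$.
\end{proof}

\section{Application: matching engine and checker}\label{sec:application}

\subsection{Matching in batches}

A running exchange does not know the day's order book in advance. It can, however, process together the instructions that have queued up. Doing so changes no trade.

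\begin{corollary}\label{cor:engine}
An exchange can store its resident orders so that any batch of $b\ge1$ instructions that trades $v$ units is processed exactly, with $\tO(b+v)$ work and $\tO(1+v^{2/3})$ depth with high probability. The hidden factors may include powers of the logarithm of the number of resident orders.
\end{corollary}

\begin{proof}
Keep each side in balanced search trees by competitiveness and by id. For $k=b,2b,4b,\dots$, load the $k$ most competitive resident orders of each side, or the whole side if it is smaller. Place them before the batch in timestamp order, and apply Theorem~\ref{thm:exact}. The loaded orders do not trade with each other, by \texttt{positive bid-ask spread}.

Stop once each side was either loaded completely or has a loaded order that is still resident at the end. The omitted orders are less competitive than that order, so the sequential algorithm would never have reached them. The trades are therefore correct.

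By Proposition~\ref{prop:units}, every attempt has volume at most $v$. So at most $b+v$ loaded orders of a side are deleted or exhausted, and we stop at the latest when $k>b+v$. Finally, apply the $O(b+v)$ resulting changes to the search trees in a batch, including the deletions of omitted orders.
\end{proof}

\subsection{Checker}

The checker of~\cite{GS22} recomputes the trades and compares them with the exchange's log. Theorem~\ref{thm:exact} parallelizes the first step. For the second, sort the logged trades by instruction, bid, and ask, merge equal triples, and compare. For a log with $\ell$ trades, this finds the first mismatch, if any, with $\tO(n+V+\ell)$ work and $\tO(1+V^{2/3})$ depth with high probability. It also gives the regulator the correct trades for the rest of the day.

\section{Conclusions}

The three properties of a continuous double auction fix its trades, but they do not force these trades to be computed one instruction at a time. When the average trade has polylogarithmic size, one product can use $n^{1/3}$ processors with only a polylogarithmic loss of efficiency. For arbitrary quantities and fixed $\varepsilon$, near-linear work and polylogarithmic depth suffice if an $\varepsilon$ fraction of the volume may be withdrawn.

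The results are asymptotic. The exact algorithm carries many logarithmic factors, and we have neither implemented it nor verified it in a proof assistant. Several questions remain. Can its dependence on $V$ be reduced to a dependence on $\log V$? Can the exponent $2/3$ be lowered while keeping the work near-linear? Do similar bounds hold for pro-rata matching, or in the presence of iceberg orders?

\appendix

\section{Computing a schedule}\label{app:static}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
Items with empty windows are rejected outright. Build a balanced binary tree over the slots. In this proof, the schedule of a node $\gamma$ has the items whose windows \emph{start} in $\gamma$, with their windows cut off at $\last(\gamma)$. Let $\free_\gamma(t,p)$ be its free capacity up to slot $t$ at level $p$. From the leaves upward, we compute the accepted quantities in these schedules and support queries for $\free_\gamma$. A leaf needs only sorting and prefix sums.

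Let $\gamma$ have left and right children $\gamma_1$ and $\gamma_2$. The slots of $\gamma_1$ are allocated as in the schedule of $\gamma_1$. An item of $\gamma_1$ whose window continues into $\gamma_2$ is \emph{carried} there with its rejected quantity. Split the capacity of $\gamma_2$ into ordered units. We claim that, at each level $p$, the units of $\gamma_2$ that are free in the schedule of $\gamma$ are those that are free in the schedule of $\gamma_2$, except for the first $y(p)$ of them.

Initially $y=0$. Consider the next item $x$, entering $\gamma_2$ with quantity $m$. In the schedule of $\gamma_2$ at level $x$, let $\alpha$ count the free units before the window of $x$, and let $\theta$ count those up to its end. Let $a$ be the quantity of $x$ accepted in that schedule. So $a=\min(m,\theta-\alpha)$ if $x$ starts in $\gamma_2$, while $a=\alpha=0$ if $x$ is carried. In the schedule of $\gamma$, the item receives
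\[
a'=\min\bigl(m,\;(\theta-\max(\alpha,y))^+\bigr)
\]
from $\gamma_2$. If $y<\alpha$, it takes the same units in both schedules, and $y$ is unchanged. If $y\ge\alpha$, it extends the excepted units to the first $y+a'$. These include the $a$ units that it takes in the schedule of $\gamma_2$, because
\[
y+a'=\min\bigl(y+m,\max(\theta,y)\bigr)\ge\alpha+a.
\]
In both cases the claim persists with $y$ replaced by $y+a'-a$, which is a simple function of $y$. Its parameters come from queries to $\gamma_2$. So Proposition~\ref{prop:scan} computes all values of $y$, and hence all accepted quantities.

For $t\in\gamma_1$ we have $\free_\gamma(t,p)=\free_{\gamma_1}(t,p)$. For $t\in\gamma_2$,
\[
\free_\gamma(t,p)=\free_{\gamma_1}(\last(\gamma_1),p)+\bigl(\free_{\gamma_2}(t,p)-y(p)\bigr)^+.
\]
The first term is the capacity of $\gamma_1$ minus a prefix sum of accepted quantities. A query thus follows one path of the tree and takes $\tO(1)$ work. Each item occurs in $O(\log n)$ nodes, so the whole computation has $\tO(n)$ work and $\tO(1)$ depth.

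At the root, an item $x$ receives $\free(t,x)-\free(t,x+1)$ from the slots up to $t$. We list its allocations by descending the tree in parallel, entering only the nodes from which it receives something. Each nonzero allocation exhausts its item or its slot, so there are $O(n)$ of them in total.
\end{proof}

\end{document}
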